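\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\newcommand{\tb}{\overline{\theta}}
\newcommand{\Kaw}{K_{\mathrm{aw}}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cI}{\mathcal I}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\BB}{\mathbb B}

\title{Anti-Windup Extremum Seeking under Input Saturation:\\
Conditions for Global Convergence and for Lock-Up}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Silva et al.\ proved local convergence of a multivariable anti-windup extremum
seeking loop for locally quadratic static maps whose optimizer lies inside the
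saturation box. We analyze the same loop globally. We assume a new linear matrix
inequality on the gains $K$ and $\Kaw$, a non-resonance condition, a small dither
amplitude $a$, and frequencies above a constant times $a^{-3}$. Let
$B=-K^{-1}\Kaw$. Suppose that $B$ is diagonal, or that $B$ is strictly diagonally
dominant with the amplitudes as weights and the map satisfies a generic regularity
condition. Then, for strongly convex $C^2$ maps, every trajectory approaches an
$\mathcal O(a)$ neighborhood of the constrained minimizer at a prescribed
exponential rate, after a delay $\mathcal O(\ln(1/a))$ that cannot be removed in
general. If the gradient does not vanish at that minimizer, the asymptotic output
loss has peak of exact order $a^{5/3}$ and mean of exact order $a^2$. The dominance
condition is sharp up to equality: when it fails strictly, the loop can lock at a
wrong vertex of the box, even for a quadratic map with an interior minimizer.
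\end{abstract}

\noindent\textbf{Key words:} Extremum seeking control; Anti-windup; Actuator
saturation; Global stability; Diagonal dominance.

\section{Introduction}

Extremum seeking control (ESC) optimizes an unknown map by perturbing its input and
correlating the output with the perturbation. Its stability theory is well developed
for unconstrained inputs, both locally \cite{KW,GKN} and semiglobally \cite{TNM}.
When the input saturates, the perturbation may no longer reach the map, and the
integrator of the loop can wind up.

Tan, Li and Mareels \cite{TLM} proposed anti-windup (AW) and penalty schemes for this
problem and related the two. Hauswirth, D\"orfler and Teel \cite{HDT} showed that AW
loops approximate projected dynamics, in a setting where the descent direction is
available without a dither. Chen, Poveda and Li \cite{CPL} reach constrained optima
with a different loop, built on projection maps. Williams \cite{W} treats locally
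Lipschitz maps by changing the demodulation signals, and assumes global stability of
the resulting smoothed gradient flow.

The closest work is that of Silva, Coutinho, Oliveira, Krsti\'c and Tarbouriech
\cite{S}, who design full feedback and AW gain matrices by a linear matrix
inequality (LMI). For a locally quadratic map whose optimizer $\theta^*$ is interior
to the saturation box, their Theorem~1 gives the local estimate
\begin{equation}\label{eq:old}
\|\theta(t)-\theta^*\|\le\kappa e^{-\eta t}\|\theta(0)-\theta^*\|
+\mathcal O(a+1/\omega).
\end{equation}
The average model used there is globally stable, but it retains the gradient
component of a saturated channel. In the actual loop that component averages to zero
(Lemma~\ref{lem:avg} below). The analysis of \cite{S} therefore does not decide what
happens once saturation is active.

This paper addresses that question without changing the loop. We use a different
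LMI, a different non-resonance condition, a small amplitude $a$, and a large value
of $\omega a^3$. The outcome is governed by $B=-K^{-1}\Kaw$. For the convergence
results we require that $B$ be diagonal, or that $B$ satisfy a weighted diagonal
dominance condition and the map a generic regularity condition.
\begin{enumerate}
\item For strongly convex $C^2$ maps, an estimate of the form \eqref{eq:old} holds
for all initial conditions with one tuning, after a delay $\mathcal O(\ln(1/a))$.
The minimizer may lie on the boundary (Theorem~\ref{thm:main}). The order of the
delay is optimal (Remark~\ref{rem:delay}).
\item If the gradient is nonzero at the minimizer, the asymptotic output loss has
peak of exact order $a^{5/3}$ and mean of exact order $a^2$
(Theorem~\ref{thm:main}). Keeping the whole sinusoid feasible by shrinking the box
costs at least order $a$ (Remark~\ref{rem:shrink}).
\item For nonconvex $C^2$ maps with finitely many critical points on the faces of
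the box, every trajectory settles near a Karush--Kuhn--Tucker (KKT) point
(Theorem~\ref{thm:nonconvex}).
\item If dominance fails strictly, global convergence fails for some regular
quadratic map with an interior minimizer (Theorem~\ref{thm:lock}). The gains of
\cite[Example~1]{S} lie on either side of the threshold, depending on the ratio of
the two dither amplitudes (Section~\ref{sec:num}).
\end{enumerate}
The main difficulty is that the averaged motion almost stops at the minimizer of
every face of the box, including every vertex. Terms of order $a$ decide whether the
loop escapes from such a point. We capture them by tilting a Lyapunov function near
each of these points.

\medskip\noindent\textbf{Notation.}
The norm is Euclidean and $(x)_+=\max\{x,0\}$. For a symmetric matrix, $X>0$ means
positive definite, and $\star$ denotes a block determined by symmetry. The letters
$c,C$ denote positive constants that may change from line to line. They may depend on
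the map, the box, the gains, and the amplitude and frequency ratios. They do not
depend on $a$, $\omega$, time or the initial condition. We write $f\asymp g$ for
$cg\le f\le Cg$. A term $o(1)$ tends to zero with $a$, uniformly in the state and
in~$\omega$.

\section{Global Extremum Seeking under Actuator Saturation}

Let $U=\prod_{i=1}^n[-\tb_i,\tb_i]$ with $\tb_i>0$, and let $\sat$ be the
componentwise projection onto $U$. The measured output is $y=Q(\sat(\theta))$, where
$Q$ is unknown and of class $C^2$ near $U$. We seek a minimum. Maximization follows
by changing the signs of $Q$ and $K$.

\begin{assumption}\label{as:H}
There are known matrices $H_1,\dots,H_N>0$ such that, for all $\theta\in U$,
\[
\nabla^2Q(\theta)\in\mathcal H:=\{H:\ H\ge H'\text{ for some }
H'\in\mathrm{co}\{H_1,\dots,H_N\}\}.
\]
\end{assumption}

This includes the quadratic maps with a positive definite Hessian polytope
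considered in \cite{S}. Under Assumption~\ref{as:H}, $\theta^*$ denotes the
minimizer of $Q$ \emph{over $U$}, and $Q^*=Q(\theta^*)$. The assumption is used only
where it is cited.

For $v\in U$, let $\cI(v)=\{i:|v_i|=\tb_i\}$. Put $s_i=\sign(v_i)$ for $i\in\cI(v)$,
$s_i=0$ otherwise, and $\Sigma=\diag(s)$. We call $v$ \emph{critical} if
$\partial_iQ(v)=0$ for all $i\notin\cI(v)$, and write $\cC$ for the set of critical
points. A critical point is a \emph{KKT point} if $s_i\partial_iQ(v)\le0$ for all
$i$, and is \emph{spurious} otherwise. The map is \emph{regular} if
$\partial_iQ(v)\ne0$ whenever $v\in\cC$ and $i\in\cI(v)$.

Under Assumption~\ref{as:H}, the relative interior of each face contains at most one
critical point. Thus $\cC$ has at most $3^n$ elements, and $\theta^*$ is the only KKT
point. Regularity is then generic: $Q(\theta)+\lambda^\top\theta$ is regular for
almost every $\lambda\in\mathbb R^n$. Indeed, the critical point $v$ of a given face
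does not depend on $\lambda_i$ for $i\in\cI(v)$, so at most one value of $\lambda_i$
gives $\partial_iQ(v)+\lambda_i=0$.

\subsection{Dither Signals}

Fix $r\in\mathbb R^n$ with positive entries and $\|r\|=1$, and fix positive rationals
$\omega_i'$. With $a_i=ar_i$ and $\omega_i=\omega_i'\omega$, let
\[
S_i(t)=a_i\sin(\omega_it),\qquad M_i(t)=\frac2{a_i}\sin(\omega_it).
\]
These signals have a common period $T=T_0/\omega$, and $\av{\cdot}$ denotes the mean
over one period. A clipped sinusoid has higher harmonics, so we impose the following
condition throughout the paper.

\begin{assumption}\label{as:freq}
No $\omega_i'$ is an integer linear combination of the $\omega_j'$, $j\ne i$.
\end{assumption}

One may take $\omega_i'=1/k_i$ with pairwise coprime integers $k_i>1$. Uniform
approximation by polynomials shows that
\begin{equation}\label{eq:orth}
\av{M_i\,F((S_j)_{j\ne i})}=0\quad\text{for every continuous function }F.
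\end{equation}
The two small parameters of the analysis are $a$ and
\[
\nu=\frac1{\omega a^3}.
\]
We always take $\nu\le1$, $a\le1/2$ and $a_i<\tb_i/2$.

\subsection{Anti-Windup Law and Closed Loop}

Let $\psi(\theta)=\theta-\sat(\theta)$. The loop of \cite{S} is
\begin{equation}\label{eq:loop}
\theta=\hat\theta+S(t),\qquad
\dot{\hat\theta}=KM(t)\,Q(\sat(\theta))-\Kaw\psi(\theta).
\end{equation}
Its right-hand side is globally Lipschitz in $\hat\theta$, so solutions are unique
and exist for all $t\ge0$. For invertible $K$ we write
\[
\Gamma=-K,\qquad A=\Kaw,\qquad B=\Gamma^{-1}A .
\]

\subsection{The Gradient Estimate under Clipping}

Freeze $\hat\theta=x$ and define
\[
\sigma(t)=\sat(x+S(t)),\qquad g=\av{MQ(\sigma)},\qquad\bar\psi=\av{\psi(x+S)}.
\]
We describe $g$ and $\bar\psi$ through the following functions of $x$, where
$\sat_i$ is the saturation of channel $i$:
\begin{align*}
p_i&=\frac2\pi\int_{-1}^1\sat_i(x_i+a_iu)\sqrt{1-u^2}\,du,
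& D_i&=\frac{dp_i}{dx_i}, & h_i&=D_i\,\partial_iQ(p),\\
\zeta_i&=\sign(x_i)\,(|x_i|-\tb_i-a_i)_+,
& z_i&=\frac{(\tb_i+a_i-|x_i|)_+}{a_i}, & b_i&=\tb_i-|p_i|.
\end{align*}
The semicircle kernel in $p_i$ is the one known from scalar ESC; see
\cite[Sec.~II]{W}. The number $z_i$ measures how deeply the dither enters the linear
range of channel $i$.

If $z_i\ge2$, the dither is not clipped, $p_i=x_i$, $D_i=1$ and $b_i=a_i(z_i-1)$. If
$z_i\le2$ and $\varsigma=\sign(x_i)$, then
\begin{equation}\label{eq:clip}
\tb_i-\varsigma\sigma_i(t)=a_i\,(z_i-1-\varsigma\sin\omega_it)_+,
\qquad D_i=\frac2\pi\int_{-1}^{z_i-1}\sqrt{1-u^2}\,du,
\end{equation}
and $b_i/a_i$ is the integral of $D_i$, as a function of the depth, from $0$ to
$z_i$. Since the values of a sinusoid have density $1/(\pi\sqrt{1-u^2})$, we obtain
\begin{align}
&D_i\asymp\min\{1,z_i^{3/2}\},\qquad b_i\asymp az_iD_i,\label{eq:orders}\\
&b_i\le2a_iD_i\quad\text{and}\quad
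\av{\tb_i-\varsigma\sigma_i}\asymp aD_i\qquad\text{if }z_i\le2.\label{eq:orders2}
\end{align}
We also have $h_i\zeta_i=0$, $p\in U$, $\|p-\sat(x)\|\le a$ and
$\|x-p-\zeta\|\le2a$. For every $v\in U$, $\|\zeta\|\le\|x-v\|$.

\begin{lemma}\label{lem:avg}
For all $x\in\mathbb R^n$:
\begin{enumerate}
\item[(i)] $|g_i-h_i|\le CaD_i$. In particular, $g_i=0$ when $z_i=0$.
\item[(ii)] $\bar\psi_i=\zeta_i+\sign(x_i)a_i\chi_i$, where
$(1-z_i)_+\le\chi_i\le1$, and $\chi_i=0$ when $z_i\ge2$.
\item[(iii)] If each $z_i$ is either at least $2$ or at most $a^{1/4}$, then
$\|g-h\|=a\,o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Integration by parts gives $\av{M_i\sigma_i}=D_i$.

(i) Let $\check\sigma$ be $\sigma$ with its $i$th entry replaced by a constant,
namely $x_i$ if $z_i\ge2$ and $\varsigma\tb_i$ otherwise. By \eqref{eq:orth},
$\av{M_iQ(\check\sigma)}=0$. Both $\sigma$ and $\check\sigma$ lie in $U$ within $Ca$
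of $p$, so
\[
Q(\sigma)-Q(\check\sigma)=(\partial_iQ(p)+\mathcal O(a))(\sigma_i-\check\sigma_i).
\]
Multiply by $M_i$ and average. The error is at most
$C\av{|\sigma_i-\check\sigma_i|}\le CaD_i$, by \eqref{eq:orders2} in the clipped case
and by $D_i=1$ otherwise.

(ii) We have $\bar\psi_i=x_i-\av{\sigma_i}$, which vanishes if $z_i\ge2$. Otherwise
$|x_i|-\tb_i=|\zeta_i|+a_i(1-z_i)$, and \eqref{eq:clip} gives the formula with
$\chi_i=\av{(1-z_i+\sin\omega_it)_+}$. The stated bounds follow.

(iii) Expand $Q(\sigma)$ to second order at $p$. The remainder is $a^2o(1)$, by
uniform continuity of $\nabla^2Q$. By \eqref{eq:orth}, the terms of order zero and
one contribute exactly $h$ to $g$. In the quadratic term,
$\sigma-p=S^\circ+\mathcal O(a^{5/4})$, where $S^\circ$ is $S$ with its clipped
entries set to zero. Finally $\av{M_iS_jS_l}=0$ for all $i,j,l$, because no frequency
is a sum of two frequencies. The quadratic term therefore contributes
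$\mathcal O(a^{5/4})$.
\end{proof}

\subsection{Averaged Dynamics}

As in the time-delay approach of Zhu and Fridman \cite{ZF}, we integrate the loop
over one period. Let
\[
w(t)=\frac1T\int_t^{t+T}\hat\theta(t')\,dt'.
\]
Along a solution, the functions of the previous subsection are evaluated at $x=w(t)$.

\begin{lemma}\label{lem:move}
For small $a$, every solution of \eqref{eq:loop} satisfies, for all $t\ge0$,
\begin{align}
&\|\hat\theta(t')-w(t)\|\le C\nu a^2(1+\|\zeta\|),\qquad t'\in[t,t+T],
\label{eq:close}\\
&\dot w=-\Gamma(g+B\bar\psi)+e,\qquad\|e\|\le C\nu a(1+\|\zeta\|).\label{eq:w}
\end{align}
\end{lemma}

The proof is in the Appendix. Lemmas~\ref{lem:avg} and~\ref{lem:move} give
\begin{equation}\label{eq:w2}
\dot w=-\Gamma h-A\zeta+d,\qquad\|d\|\le Ca(1+\|\zeta\|),
\end{equation}
where $d=-\Gamma(g-h)-A(\bar\psi-\zeta)+e$.

For $v\in U$, let $\BB_v$ be the closed ball with center $v$ and radius $\delta$. We
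take $\delta$ independent of $a$, and so small that the following hold on $\BB_v$ for
small $a$:
\begin{itemize}
\item $z_i\ge2$ for $i\notin\cI(v)$;
\item $\sign(x_i)=s_i$ and $p_i-v_i=-s_ib_i$ for $i\in\cI(v)$;
\item each $\partial_iQ$ that is nonzero at $v$ keeps its sign, and at least half its
modulus, on the segment from $v$ to $p$.
\end{itemize}
On $\BB_v$, parts (ii) and (iii) of Lemma~\ref{lem:avg} identify the leading term of
$d$:
\begin{equation}\label{eq:fine}
z_j\le a^{1/4}\text{ for all }j\in\cI(v)\quad\Longrightarrow\quad
\|d+aA\Sigma r\|\le a\,(C\nu+o(1)).
\end{equation}

\subsection{Conditions on the Gains}

Given $\eta\ge0$, we require diagonal matrices $\Lambda,\Upsilon>0$ such that
\begin{equation}\label{eq:LMI}
\begin{bmatrix}
\Gamma+\Gamma^\top-2\eta H_k^{-1}&\star\\
A^\top+\Lambda\Gamma-\Upsilon&\Lambda A+A^\top\Lambda-2\eta\Lambda
\end{bmatrix}>0,\qquad k=1,\dots,N.
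\end{equation}
For $\eta=0$ this condition does not involve the map. Matrix inversion is convex and
order reversing on positive definite matrices. Hence \eqref{eq:LMI} gives an
$\varepsilon>0$ such that, for all $\alpha,\beta\in\mathbb R^n$ and $H\in\mathcal H$,
\begin{equation}\label{eq:form}
(\alpha+\Lambda\beta)^\top(\Gamma\alpha+A\beta)\ge\alpha^\top\Upsilon\beta
+\eta(\alpha^\top H^{-1}\alpha+\beta^\top\Lambda\beta)
+2\varepsilon(\|\alpha\|^2+\|\beta\|^2).
\end{equation}
Taking $\beta=0$ shows that $\Gamma+\Gamma^\top>0$, so $B$ is defined. Taking
$\alpha=-B\beta$ shows that
\begin{equation}\label{eq:Bpos}
\Upsilon B+B^\top\Upsilon>0.
\end{equation}
In particular, $B_{ii}>0$ and every principal submatrix of $B$ is invertible.

The second condition is the weighted diagonal dominance
\begin{equation}\label{eq:dom}
B_{ii}r_i>\sum_{j\ne i}|B_{ij}|r_j,\qquad i=1,\dots,n.
\end{equation}
Our convergence results hold in either of two cases:
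\begin{itemize}
\item[(C1)] $B$ is diagonal, in which case \eqref{eq:dom} is automatic;
\item[(C2)] \eqref{eq:dom} holds and $Q$ is regular.
\end{itemize}

For given gains, \eqref{eq:LMI} is linear in $(\Lambda,\Upsilon)$. For design, fix
$\Lambda$ and a matrix $B$ satisfying \eqref{eq:dom}, and put $A=\Gamma B$. Then
\eqref{eq:LMI} is linear in $(\Gamma,\Upsilon)$. Every rate $\eta$ is feasible in
case (C1): take
\[
B=\Lambda,\qquad\Gamma+\Gamma^\top\ge2\gamma I,\qquad\Upsilon=2\gamma\Lambda,\qquad
\gamma>\eta\max\{\|\Lambda^{-1}\|,\max_k\|H_k^{-1}\|\}.
\]
Indeed, the left side of \eqref{eq:form} is then at least
$\gamma\|\alpha+\Lambda\beta\|^2$. Matching the AW gain to the metric of the descent
direction is also the choice made in \cite{HDT}.

\subsection{Stability Analysis}

\subsubsection{A Tilted Lyapunov Function}

We start from
\[
J=Q(p)+\tfrac12\zeta^\top\Lambda\zeta,\qquad\nabla J=h+\Lambda\zeta,\qquad
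\rho^2:=\|h\|^2+\|\zeta\|^2.
\]
This is a smoothed penalty function in the spirit of \cite{TLM}, and $\Upsilon$ plays
the role of the usual diagonal sector multiplier \cite{TGGQ}. Since
$h^\top\Upsilon\zeta=0$, relations \eqref{eq:w2} and \eqref{eq:form} and Young's
inequality give, for small $a$ and every $H\in\mathcal H$,
\begin{equation}\label{eq:J}
\dot J\le-\eta(h^\top H^{-1}h+\zeta^\top\Lambda\zeta)-\varepsilon\rho^2+Ca^2.
\end{equation}

For every $\delta'>0$ there is $c(\delta')>0$ such that, for small $a$,
\begin{equation}\label{eq:away}
\mathrm{dist}(x,\cC)\ge\delta'\quad\Longrightarrow\quad\rho\ge c(\delta').
\end{equation}
To see this, consider a sequence along which $a\to0$ and $\rho\to0$. Since
$\zeta\to0$, a subsequence of the points $x$ converges to some $v\in U$, and
$p\to v$. For $i\notin\cI(v)$ we eventually have $D_i=1$, so $\partial_iQ(v)=0$. Thus
$v\in\cC$.

Inequality \eqref{eq:J} gives no decrease where $\rho=\mathcal O(a)$, and such states
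exist near every critical point. The next lemma removes the spurious ones.

\begin{lemma}\label{lem:V}
Suppose that $\cC$ is finite, that \eqref{eq:LMI} holds for some $\eta\ge0$, and that
(C1) or (C2) holds. There is a smooth compactly supported function $\varphi$,
independent of $a$ and $\omega$, of the form $\ell_v^\top(x-v)$ on $\BB_v$ for each
$v\in\cC$, with $\ell_v=0$ at KKT points, that has the following property. For small
$a$ and $\nu$, the function $V=J+a\varphi$ satisfies
\begin{equation}\label{eq:V}
\dot V\le-c(\rho^2+a^2)
\end{equation}
whenever $w$ lies outside the balls $\BB_v$ centered at KKT points.
\end{lemma}

\begin{proof}
Reduce $\delta$ so that the balls of radius $2\delta$ about the critical points are
disjoint. Once the vectors $\ell_v$ are chosen, cutoff functions give $\varphi$.
Outside all the balls $\BB_v$ we have $\rho\ge c$ by \eqref{eq:away}, and
$|a\nabla\varphi^\top\dot w|\le Ca$. There \eqref{eq:V} follows from \eqref{eq:J} for
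small $a$.

Now let $v$ be spurious, let $w\in\BB_v$, and choose $i$ with
$s_i\partial_iQ(v)>0$.

\emph{Case (C1).} Lemma~\ref{lem:avg} gives $s_ig_i\ge cD_i$ and
$s_i\bar\psi_i\ge a_i(1-z_i)_+$. Considering $z_i\le1/2$ and $z_i>1/2$ separately, we
get $s_i(g_i+B_{ii}\bar\psi_i)\ge c_1a$ for a constant $c_1>0$. Let $\ell_v^\top$ be
$ks_i$ times the $i$th row of $\Gamma^{-1}$. By \eqref{eq:w}, for small $\nu$,
\[
a\,\ell_v^\top\dot w\le-k(c_1-C\nu)a^2\le-\tfrac12kc_1a^2 .
\]
For a large fixed $k$, this outweighs the last term of \eqref{eq:J}.

\emph{Case (C2).} Put $\ell_v=B\Sigma r$, $\hat h=h+a\ell_v$ and
$\hat d=d+aA\Sigma r$. Then
\[
\nabla V=\hat h+\Lambda\zeta,\qquad\dot w=-\Gamma\hat h-A\zeta+\hat d.
\]
By \eqref{eq:dom}, $s_j(\ell_v)_j\ge c$ for all $j\in\cI(v)$. This has two
consequences. First, $\hat h^\top\Upsilon\zeta=a\ell_v^\top\Upsilon\zeta\ge0$.
Second, $s_i\hat h_i\ge ca$, and therefore
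\[
\hat\rho^2:=\|\hat h\|^2+\|\zeta\|^2\ge c(\rho^2+a^2).
\]
The first consequence and \eqref{eq:form} give
$\dot V\le-2\varepsilon\hat\rho^2+C\hat\rho\|\hat d\|$.

If $\rho\ge\sqrt a$, then $\|\hat d\|\le Ca\le C\sqrt a\,\hat\rho$. If
$\rho<\sqrt a$, regularity gives $D_j\le C\sqrt a$ for all $j\in\cI(v)$. Then
$z_j\le Ca^{1/3}\le a^{1/4}$, and \eqref{eq:fine} yields
$\|\hat d\|\le(C\nu+o(1))\hat\rho$. In both situations
$\dot V\le-\varepsilon\hat\rho^2$ for small $a$ and $\nu$.
\end{proof}

\subsubsection{Global Convergence to a Neighborhood of the Constrained Minimizer}

We can now state the main result. Let $\bar y(t)=T^{-1}\int_t^{t+T}y(t')\,dt'$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:H} and~\ref{as:freq} hold. Suppose that \eqref{eq:LMI} holds
with $\eta>0$, and that (C1) or (C2) holds. There are constants
$a_0,\nu_0,\delta_0,\kappa,\tau>0$, which may depend on the map, such that the
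following hold for all $a\le a_0$, all $\omega\ge1/(\nu_0a^3)$, and all
$\theta(0)\in\mathbb R^n$.
\begin{enumerate}
\item[(a)] For all $t\ge0$,
\begin{equation}\label{eq:main}
\|\theta(t)-\theta^*\|\le\kappa\,e^{-\eta\,(t-\tau\ln(1/a))_+}\,
\|\theta(0)-\theta^*\|+\kappa a.
\end{equation}
If $\|\theta(0)-\theta^*\|\le\delta_0$, this holds with $\tau$ replaced by $0$.
\item[(b)] If $\nabla Q(\theta^*)=0$, then
$\limsup_{t\to\infty}|y(t)-Q^*|\le\kappa a^2$.
\item[(c)] If $\nabla Q(\theta^*)\ne0$, then
\[
\frac{a^{5/3}}\kappa\le\limsup_{t\to\infty}\,(y(t)-Q^*)\le\kappa a^{5/3},\qquad
\frac{a^2}\kappa\le\limsup_{t\to\infty}\,(\bar y(t)-Q^*)\le\kappa a^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $E=V-Q^*$, $R=\|w-\theta^*\|+a$ and $q=\nabla Q(\theta^*)$.

\emph{Step 1: estimates near a critical point.} Let $v\in\cC$ and $w\in\BB_v$. If
$D_i<1$, then $i\in\cI(v)$ and $|p_i-v_i|\le2a_iD_i$ by \eqref{eq:orders2}. Hence
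$|(\nabla Q(p)-h)^\top(p-v)|\le2a\|h\|$. The set $\mathcal H$ is closed and convex, so
Taylor's formula at $p$ gives an $H\in\mathcal H$ with
\begin{equation}\label{eq:PL}
Q(p)-Q(v)=\nabla Q(p)^\top(p-v)-\tfrac12(p-v)^\top H(p-v)
\le\tfrac12h^\top H^{-1}h+2a\|h\|.
\end{equation}
For $v=\theta^*$, we combine this with \eqref{eq:J} and absorb the term
$4\eta a\|h\|$ by Young's inequality. This gives
\begin{equation}\label{eq:loc}
\dot E\le-2\eta E+Ca^2\qquad\text{on }\BB_{\theta^*}.
\end{equation}

For general $v\in\cC$, consider an index with $\partial_iQ(v)\ne0$, so that
$|h_i|\ge cD_i$. If $D_i<1$, then $|p_i-v_i|\le Ca|h_i|$. If $D_i=1$, then
$|p_i-v_i|\le Ch_i^2$. Thus $|\nabla Q(v)^\top(p-v)|\le C(\rho^2+a^2)$. Strong
convexity gives
\[
Q(p)-Q(v)\ge\nabla Q(v)^\top(p-v)+c\|p-v\|^2.
\]
Together with \eqref{eq:PL}, this shows that
$|Q(p)-Q(v)|+\|p-v\|^2\le C(\rho^2+a^2)$. In particular,
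$|\varphi(w)|\le C\|w-v\|\le C(\rho+a)$, and therefore
\begin{equation}\label{eq:Loj}
|V-Q(v)|\le C(\rho^2+a^2)\qquad\text{on }\BB_v.
\end{equation}

\emph{Step 2: decay of $E$.} Since $\theta^*$ minimizes $Q$ on $U$, we have
$J-Q^*\ge c(\|p-\theta^*\|^2+\|\zeta\|^2)$. The term $a\varphi$ vanishes on
$\BB_{\theta^*}$. Outside that ball it is $\mathcal O(a)$, while $J-Q^*\ge c$. Hence,
for small $a$,
\begin{equation}\label{eq:lower}
E\ge0,\qquad R^2\le C(E+a^2),
\end{equation}
and there is a constant $E_0>0$ such that $E\le E_0$ implies $w\in\BB_{\theta^*}$. By
\eqref{eq:loc}, the region $E\le E_0$ is forward invariant.

There is also a constant $E_1>E_0$ such that $\dot E\le-2\eta E$ when $E\ge E_1$.
Indeed, if $E$ is large, then $\|\zeta\|$ is large and $w$ is outside the support of
$\varphi$. As $E\le\frac12\zeta^\top\Lambda\zeta+C$, inequality \eqref{eq:J} gives
$\dot E\le-2\eta E+C-\varepsilon\|\zeta\|^2$.

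Let $\mathcal E=\{Q(v)-Q^*:v\in\cC\}$. For $E_0\le E\le E_1$ we claim that
\[
\dot E\le-c\,\bigl(a^2+\mathrm{dist}(E,\mathcal E)\bigr).
\]
On the ball about a spurious point, this follows from \eqref{eq:V} and
\eqref{eq:Loj}. Elsewhere we even have $\dot E\le-c$, by \eqref{eq:loc} or by
\eqref{eq:away} and \eqref{eq:V}. Since $\mathcal E$ is finite, the time spent in
this range is at most
\[
C\int_{E_0}^{E_1}\frac{dE}{a^2+\mathrm{dist}(E,\mathcal E)}\le\tau\ln(1/a)
\]
for a constant $\tau$. The three ranges are visited in decreasing order. Therefore,
for $t\ge t_1\ge0$,
\begin{equation}\label{eq:E}
E(t)\le E(t_1)\,e^{-2\eta(t-t_1-\tau\ln(1/a))_+}+Ca^2,
\end{equation}
and $\tau$ can be replaced by $0$ if $E(t_1)\le E_0$.

\emph{Step 3: fast motion toward the active constraints.} Suppose that $q\ne0$ and
$w\in\BB_{\theta^*}$. Define
\[
\cP=\{j:q_j\ne0\}\subset\cI(\theta^*),\qquad\bar z=\max_{j\in\cP}z_j,\qquad
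\Phi=q^\top(p-\theta^*)=\sum_{j\in\cP}|q_j|b_j .
\]
The entries of $\nabla\Phi$ are $D_jq_j$. By \eqref{eq:orders},
$\|\nabla\Phi\|\asymp\min\{1,\bar z^{3/2}\}$ and $\Phi\asymp a\bar z\|\nabla\Phi\|$.
With $\mu(u)=\min\{1,(u/a)^{3/5}\}$, it follows that
\[
\|\nabla\Phi\|\asymp\mu(\Phi),\qquad
W:=\int_0^\Phi\frac{du}{\mu(u)}\asymp a\bar z\le CR.
\]
The function $W$ is Lipschitz in $w$: it is continuous, it vanishes where $\Phi=0$,
and its gradient is bounded elsewhere. By \eqref{eq:w2},
$\dot w=-\Gamma\nabla\Phi+\mathcal O(R)$. Since $\Gamma+\Gamma^\top>0$, for almost
every $t$ we have
\begin{equation}\label{eq:fast}
\dot W\le-c\|\nabla\Phi\|+CR,\qquad\dot R\le C\|\nabla\Phi\|+CR.
\end{equation}

\emph{Step 4: proof of (a).} We show that there is $t_1\in[0,1]$ with
\begin{equation}\label{eq:t1}
E(t_1)\le CR(0)^2,\qquad R(t)\le CR(0)\quad\text{for }t\in[0,t_1].
\end{equation}
If $q=0$, then $E\le CR^2$ everywhere and $t_1=0$ works. The choice $t_1=0$ also
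works if $R(0)$ exceeds a fixed positive constant, because $E\le C(1+R^2)$.

In the remaining case, put $X=R+kW$ with a large constant $k$. Then $X\asymp R$, and
\eqref{eq:fast} gives $\dot X\le CX-\|\nabla\Phi\|$. Since $R(0)$ is small,
Gr\"onwall's inequality shows that $w$ stays in $\BB_{\theta^*}$ during $[0,1]$, that
$R\le CR(0)$ there, and that $\int_0^1\|\nabla\Phi\|\,dt\le CR(0)$. Choose $t_1$ at
which $\|\nabla\Phi\|\le CR(0)$. Then \eqref{eq:t1} follows from
$E\le\Phi+CR^2\le CR\|\nabla\Phi\|+CR^2$.

By \eqref{eq:close}, $R(t)\asymp\|\theta(t)-\theta^*\|+a$. Hence \eqref{eq:lower},
\eqref{eq:E} and \eqref{eq:t1} give \eqref{eq:main}. If
$\|\theta(0)-\theta^*\|\le\delta_0$ with $\delta_0$ and $a$ small, then
$E(t_1)\le E_0$ and there is no delay.

\emph{Step 5: proof of (b) and (c).} Part (b) follows from (a), because
$0\le y-Q^*\le C\|\theta-\theta^*\|^2$ when $q=0$.

Let $q\ne0$. For large $t$ we have $R\le Ca$, and hence $\bar z\le C$. Then
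\eqref{eq:fast} gives $\dot W\le-c(W/a)^{3/2}+Ca$. It follows that
\begin{equation}\label{eq:zup}
\bar z\le Ca^{2/3}\qquad\text{for all large }t.
\end{equation}

For the reverse bound, note that $(B\bar\psi)_\cP=B_{\cP\cP}\bar\psi_\cP$. This is
clear in case (C1). In case (C2) we have $\cP=\cI(\theta^*)$, and the other entries
of $\bar\psi$ vanish. Thus \eqref{eq:w} gives
\[
\bar\psi_\cP=B_{\cP\cP}^{-1}\bigl(\Gamma^{-1}e-\Gamma^{-1}\dot w-g\bigr)_\cP .
\]
Fix $j\in\cP$. For large $t$, Lemma~\ref{lem:avg} and \eqref{eq:zup} give
$s_j\bar\psi_j\ge a_j/2$ and $\|g_\cP\|\le C\bar z^{3/2}$. Average the identity over
longer and longer time intervals. The term $\dot w$ disappears because $w$ is
bounded, so $a_j/2\le C\limsup\bar z^{3/2}+C\nu a$. For small $\nu$, this and
\eqref{eq:zup} yield
\begin{equation}\label{eq:z}
\limsup_{t\to\infty}\bar z\asymp a^{2/3}.
\end{equation}

Fix a large $t$ and take $\sigma$ at $x=w(t)$. By \eqref{eq:clip},
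\[
L(t'):=q^\top(\sigma(t')-\theta^*)
=\sum_{j\in\cP}|q_j|a_j\,(z_j-1-s_j\sin\omega_jt')_+ .
\]
Over one period, $\max L\asymp a\bar z$ and $\av L\asymp a\bar z^{3/2}$. Convexity,
Taylor's formula and \eqref{eq:close} give
\[
L(t')-C\nu a^2\le y(t')-Q^*\le L(t')+Ca^2,\qquad t'\in[t,t+T].
\]
With \eqref{eq:z} and small $\nu$, this proves (c).
\end{proof}

\begin{remark}\label{rem:delay}
The logarithmic delay cannot be removed. Let $n=1$, $\theta^*<\tb$ and
$\theta(0)=\tb+1$. While $\theta\ge\tb$, the variable $x=\hat\theta-\tb$ obeys
$\dot x=-Ax-AS-\Gamma Q(\tb)M$. Solving this linear equation gives
$\theta(t)-\tb\ge e^{-At}-Ca$. The input therefore stays saturated until time
$A^{-1}\ln(1/(Ca))$. Letting $a\to0$, we see that \eqref{eq:main} forces
$\tau\ge1/A$. In particular, \eqref{eq:old} cannot hold globally with constants
independent of $a$.
\end{remark}

\begin{remark}\label{rem:shrink}
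Consider any scheme that applies $\hat\theta+S$ and avoids clipping by keeping
$|\hat\theta_j|\le\tb_j-a_j$. Convexity gives
$\bar y-Q^*\ge q^\top(w-\theta^*)\ge\sum_j|q_j|a_j$. When $q\ne0$, its mean loss is
thus at least of order $a$, compared with $a^2$ in Theorem~\ref{thm:main}(c). The AW
loop does better because, by \eqref{eq:zup}, only a tip of the sinusoid of height
$\mathcal O(a^{5/3})$ enters the box in the channels $j\in\cP$.
\end{remark}

\subsubsection{Nonconvex Maps}

Lemma~\ref{lem:V} does not use convexity, and it has the following consequence.

\begin{theorem}\label{thm:nonconvex}
Let Assumption~\ref{as:freq} hold, and let $Q$ be a $C^2$ map with $\cC$ finite.
Suppose that \eqref{eq:LMI} holds with $\eta=0$, and that (C1) or (C2) holds. For
every $\delta'>0$ there are $a_0,\nu_0>0$ with the following property. If $a\le a_0$
and $\nu\le\nu_0$, then for each solution of \eqref{eq:loop} there is a KKT point $v$
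with $\limsup_{t\to\infty}\|\theta(t)-v\|\le\delta'$.
\end{theorem}

\begin{proof}
We may assume $\delta'\le\delta$. For each KKT point, let
$Z_v=\{x\in\BB_v:\rho\le C_1a\}$. By \eqref{eq:J} and Lemma~\ref{lem:V}, for a large
constant $C_1$, inequality \eqref{eq:V} holds outside $Z=\bigcup_vZ_v$. Since $V$ is
bounded below, $w$ visits $Z$ at arbitrarily large times. By \eqref{eq:away}, $Z_v$
lies within $o(1)$ of $v$, so $V=Q(v)+o(1)$ on $Z_v$.

Consider an excursion outside $Z$ from $Z_v$ to $Z_{v'}$. If it stays within
$\delta'/2$ of $v$, then $v'=v$. Otherwise it crosses the shell
$\delta'/4\le\|w-v\|\le\delta'/2$, where $\dot V\le-c$ and $\|\dot w\|\le C$. Then $V$
drops by an amount independent of $a$, so $Q(v')<Q(v)$ for small $a$. This can happen
only finitely often. Hence $w$ eventually stays within $\delta'/2$ of one KKT point,
and \eqref{eq:close} transfers the conclusion to $\theta$.
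\end{proof}

\section{Lock-Up in the Absence of Diagonal Dominance}

We now show that \eqref{eq:dom} cannot be weakened, apart from the case of equality.
When the gradient presses a channel against its bound, that channel produces a mean
AW signal of size about $a_j$. Through $B$, this signal can hold another channel so
deep in saturation that its dither never reaches the map.

Suppose that
\begin{equation}\label{eq:notdom}
B_{ii}r_i<\sum_{j\ne i}|B_{ij}|r_j\qquad\text{for some }i.
\end{equation}
Choose $s\in\{-1,1\}^n$ with $s_is_jB_{ij}=-|B_{ij}|$ for $j\ne i$. Put
$\Sigma=\diag(s)$, and let $v=\Sigma\tb$ be the corresponding vertex. Then
$(\Sigma B\Sigma r)_i<0$.

We use the following fact \cite[Theorem~3.1.6]{CPS}. If $G+G^\top>0$, then for each
vector $f$ there is a unique $\xi\ge0$ with $G\xi+f\ge0$ and $\xi^\top(G\xi+f)=0$,
where vector inequalities are componentwise. By \eqref{eq:Bpos}, this applies to
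$G=\Upsilon\Sigma B\Sigma$ and $f=Gr$. We obtain $\xi$ with
\begin{equation}\label{eq:LCP}
\xi\ge0,\qquad m:=\Sigma B\Sigma(\xi+r)\ge0,\qquad\xi_jm_j=0\ \text{ for all }j.
\end{equation}
The set $\cN=\{j:\xi_j>0\}$ is nonempty, since $\xi=0$ would give $m_i<0$.

\begin{theorem}\label{thm:lock}
Let Assumption~\ref{as:freq} hold, together with \eqref{eq:LMI} for $\eta=0$ and
\eqref{eq:notdom}. Let $Q$ be any $C^2$ map with
\begin{equation}\label{eq:press}
s_j\partial_jQ(v)<0\qquad\text{for all }j\notin\cN.
\end{equation}
For all small $a$ and $\nu$, there is an open ball of initial conditions, depending
on $a$, whose solutions satisfy $\|\theta(t)-v\|\le Ca$ for all $t\ge0$. Moreover,
\eqref{eq:press} holds for some regular quadratic map that satisfies
Assumption~\ref{as:H} and has its minimizer in the interior of $U$.
\end{theorem}

\begin{proof}
Let $\mathcal D$ be the open set of interior points of $\BB_v$ at which
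$s_j\zeta_j>0$ for all $j\in\cN$. On $\mathcal D$, define
\[
\alpha=h+a\Sigma m,\qquad\beta=\zeta-a\Sigma\xi,\qquad
\varrho^2=\|\alpha\|^2+\|\beta\|^2,
\]
\[
Y=Q(p)-Q(v)+\tfrac12\beta^\top\Lambda\beta
+a\sum_{j\notin\cN}m_j(s_jx_j-\tb_j-a_j).
\]
Note that $s_jx_j-\tb_j-a_j=|\zeta_j|-a_jz_j$. We show that a sublevel set of $Y$
traps $w$.

\emph{Lower bound.} For $j\in\cN$ we have $p_j=v_j$. Hence \eqref{eq:press} gives
$Q(p)-Q(v)\ge c\sum_{j\notin\cN}b_j$. By \eqref{eq:orders}, the term $am_ja_jz_j$ is
at most half of $cb_j$ when $z_j\ge C_1a^{2/3}$, for a large constant $C_1$.
Otherwise it is at most $Ca^{8/3}$. Therefore
\[
Y\ge c\|p-v\|+c\|\beta\|^2-Ca^{8/3}.
\]
Fix a small constant $c_0>0$, and let $\Omega=\{x\in\mathcal D:Y\le c_0a^2\}$. For
small $a$, the points of $\Omega$ satisfy $\|\beta\|\le\frac a2\min_{j\in\cN}\xi_j$ and
$\|x-v\|\le Ca$. Thus $\Omega$ is a compact subset of $\mathcal D$.

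\emph{Invariance.} By \eqref{eq:w2} and \eqref{eq:LCP},
\[
\nabla Y=\alpha+\Lambda\beta,\qquad\dot w=-\Gamma\alpha-A\beta+\hat d,\qquad
\hat d=d+aA\Sigma r.
\]
For $j\in\cN$ we have $\alpha_j=0$. For $j\notin\cN$ we have
$\alpha_j\beta_j=am_j|\zeta_j|\ge0$. So \eqref{eq:form} gives
\[
\dot Y\le-2\varepsilon\varrho^2+C\varrho\|\hat d\|.
\]
This is negative if $\varrho\ge\sqrt a$. If $\varrho<\sqrt a$, then
\eqref{eq:press} gives $z_j\le Ca^{1/3}$ for $j\notin\cN$, while $z_j=0$ for
$j\in\cN$. Then \eqref{eq:fine} applies, and $\dot Y<0$ unless
$\varrho\le a(C\nu+o(1))$. In that event, for $j\notin\cN$, we have $D_j\le Ca$,
$z_j\le Ca^{2/3}$, $b_j\le Ca^{8/3}$ and $|\zeta_j|\le\varrho$. Consequently
\[
Y\le Ca^{8/3}+Ca\varrho<c_0a^2
\]
for small $a$ and $\nu$. Hence $\dot Y<0$ whenever $Y=c_0a^2$, and $w$ cannot leave
$\Omega$.

\emph{Initial conditions.} Let $x^\circ=v+a\Sigma(r+\xi)$. At this point $\beta=0$
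and all $z_j$ vanish. If $\|\theta(0)-x^\circ\|<a^2$, then
$\|w(0)-x^\circ\|\le Ca^2$ by \eqref{eq:close}. Thus $w(0)\in\mathcal D$, with
$z_j\le Ca$ and $Y\le Ca^3$. It follows that $w(t)\in\Omega$ for all $t\ge0$, and
\eqref{eq:close} gives the first claim.

\emph{A quadratic map.} Choose $q$ with $s_jq_j=-1$ for $j\notin\cN$ and
$q^\top v>0$. This is possible because $\cN$ is nonempty. For $k>0$, the matrix
\[
H=k\left(\frac{qq^\top}{q^\top v}+I-\frac{vv^\top}{\|v\|^2}\right)
\]
is positive definite and satisfies $Hv=kq$. For large $k$ it lies in $\mathcal H$.
The map $\frac12(\theta-\theta^*)^\top H(\theta-\theta^*)$ then satisfies
\eqref{eq:press} for all $\theta^*$ near $0$, and it is regular for almost all such
$\theta^*$.
\end{proof}

Consider gains that satisfy \eqref{eq:LMI} with $\eta>0$, in the regime of small $a$
and $\nu$. By Theorems~\ref{thm:main} and~\ref{thm:lock}, condition \eqref{eq:dom} is
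sufficient for global convergence on all regular maps satisfying
Assumption~\ref{as:H}, and its non-strict version is necessary.

\section{Numerical Results}\label{sec:num}

We apply the theorems to the data of \cite[Example~1]{S}. The conclusions come from
evaluating the hypotheses; no simulation is involved. The data are $\tb_1=\tb_2=5$,
$H_1=0.9H_0$, $H_2=1.1H_0$, and
\[
H_0=\begin{bmatrix}100&30\\30&20\end{bmatrix},\quad
K=\begin{bmatrix}-0.0270&0.0361\\0.0456&-0.1492\end{bmatrix},\quad
\Kaw=\begin{bmatrix}2.2794&0.0824\\-0.0865&2.2804\end{bmatrix}.
\]
The frequency ratio $1:7$ used there violates Assumption~\ref{as:freq}, so we take
$\omega'=(2,3)$. The gain design in \cite{S} does not depend on the frequencies.

Take $\eta=1$, $\Lambda=I$ and $\Upsilon=\diag(2.3064,\,2.4296)$. In \eqref{eq:LMI},
the upper diagonal block exceeds $0.008I$, the lower one exceeds $2.5I$, and the
off-diagonal block has norm $0.1226$. Since $0.1226^2<0.008\cdot2.5$, the LMI holds.
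Moreover,
\[
B\approx\begin{bmatrix}141.45&39.72\\42.65&27.42\end{bmatrix}.
\]
Thus \eqref{eq:dom} holds for $1.56\le a_2/a_1\le3.56$, while \eqref{eq:notdom} holds
for $a_2/a_1\le1.55$ and for $a_2/a_1\ge3.57$.

\subsection{Example 1: Lock-Up with Equal Amplitudes}

Let $a_1=a_2$, as in \cite{S}, and let $Q$ be quadratic with Hessian $H_0$ and
interior minimizer $\theta^*=(3,4)$. For $s=(1,-1)$, the solution of \eqref{eq:LCP} is
$\xi\approx(0,\,0.555r_1)$, with $m\approx(79.7r_1,\,0)$. Hence $\cN=\{2\}$ and
$v=(5,-5)$. Since $\nabla Q(v)=(-70,-120)$, condition \eqref{eq:press} holds.

By Theorem~\ref{thm:lock}, for all small $a$ and $\nu$, an open set of solutions has
$y(t)-Q^*=470+\mathcal O(a)$ for all $t\ge0$. These gains were designed to make the
average model of \cite{S} globally exponentially stable for every interior
$\theta^*$.

\subsection{Example 2: Global Convergence with Unequal Amplitudes}

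Keep the gains and take $a_2=2a_1$. The map of Example~1 is regular: its gradient is
nonzero on the boundary of $U$, and has no zero entry at any vertex.
Theorem~\ref{thm:main} now gives \eqref{eq:main} with $\eta=1$ from every initial
condition.

If the unconstrained minimizer is moved to $(6,0)$, the map is regular for the same
reasons. Then $\theta^*=(5,\,1.5)$ and $\nabla Q(\theta^*)=(-55,0)$. Convergence is
again global, with peak loss of order $a^{5/3}$ and mean loss of order $a^2$.

\section{Conclusion}

Under the LMI \eqref{eq:LMI}, non-resonant frequencies, and small $a$ and $\nu$, the
global behavior of the AW extremum seeking loop on regular strongly convex maps is
decided, up to the case of equality, by the amplitude-weighted diagonal dominance of
$-K^{-1}\Kaw$. With dominance, the loop approaches the constrained minimizer from
every initial condition. When dominance fails strictly, it can lock at a wrong
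vertex. If $-K^{-1}\Kaw$ is diagonal, regularity is not needed.

We have not treated equality in \eqref{eq:dom}, or non-regular maps with
non-diagonal $B$. We do not claim that \eqref{eq:LMI} is necessary, or that the
scaling $a^{-3}$ of the frequency is optimal. Dynamic plants and the gradient
saturation problem of \cite[Sec.~3]{S} are left for future work.

\appendix
\section{Averaging with Uniform Error Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:move}]
Write \eqref{eq:loop} as $\dot{\hat\theta}=f(t,\hat\theta)$. The function
$Q\circ\sat$ is bounded and globally Lipschitz. Hence $\|f(t,x)\|\le C/a+C\|x\|$, and
$f(t,\cdot)$ has Lipschitz constant at most $C/a$. Fix $t$, and let
$\Delta=\max_{t'\in[t,t+T]}\|\hat\theta(t')-w(t)\|$. Then
\[
\Delta\le CT\,(1/a+\|w(t)\|+\Delta).
\]
Since $T=T_0\nu a^3$, the term in $\Delta$ on the right can be absorbed for small
$a$. As $\|w\|\le C+\|\zeta\|$, this proves \eqref{eq:close}. Next,
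\[
\dot w(t)=\frac1T\int_t^{t+T}f(t',\hat\theta(t'))\,dt'
=\av{f(\cdot,w(t))}+e,\qquad\|e\|\le C\Delta/a.
\]
Because $\av{f(\cdot,w)}=-\Gamma(g+B\bar\psi)$, this proves \eqref{eq:w}.
\end{proof}

\end{document}
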